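# Link-Free Covariate Collection for Optimal Treatment Regimes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-index model for treatment regimes, inference targets the index coefficients and treats the link function as a nuisance. One purpose of such inference is to decide which covariates to measure. This paper asks whether that decision can be made without the link. Among covariate distributions with a smooth positive density in dimension at least three, an exactly optimal choice is always possible only for the Gaussian. For independent covariates, measuring those with the $k$ largest coefficients loses at most order $k^{-1/2}$ for smooth links and $k^{-1/4}$ for Lipschitz links. Both rates are minimax. Our main result allows arbitrary dependence and requires only a bounded or sub-Gaussian index. One fixed set of covariates costing $M$ times the budget loses at most $1/M$, up to logarithmic factors, simultaneously for all smooth links and in every dimension. This exponent is optimal, and it improves on the exponent $1/2$ given by the boosting argument used in omniprediction.

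## 1 Introduction

A treatment regime recommends a treatment from a patient's covariates, so it can be used only after they have been measured. With genetic or laboratory data, measurement can be expensive. Wu, Wang and Fu (2021) model the treatment effect as $f(x^T\beta)$, with high-dimensional $\beta$ and an unknown link $f$. They construct honest simultaneous confidence intervals for $\beta$, motivated by the choice of which variables to collect.

This paper studies the step from the coefficients to that choice. Suppose that $\beta$ and the covariate distribution are known, but the budget does not cover all relevant covariates. Can we tell what to measure without knowing the link? The question matters even when a trial estimates the link well. A testing panel is fixed once, while the link changes with the price of treatment and the outcome being valued.

The largest coefficients can mislead. Let $x_1,x_2$ be independent random signs, $x^T\beta=2x_1+x_2$ and $f(t)=-\sin(\pi t/2)$. The treatment effect then equals $x_2$, so measuring $x_1$ is worthless.

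Much earlier work evaluates covariates for a fixed task. Examples are Gunter, Zhu and Murphy (2011) for treatment selection and Zhang, Ma and Zhu (2026) for prediction intervals. Klabjan, Olszewski and Wolinsky (2014) choose among additive attributes, which corresponds to a linear link. In Gaussian models, variance reduction is known to rank information for all decision problems in the sense of Blackwell (1953); see Liang, Mu and Syrgkanis (2022). Convolution factors and self-decomposability have a classical role in comparing location experiments (Stone, 1961; Lehmann, 1988).

The closest distribution-free results concern omniprediction, where one predictor must serve many losses (Gopalan et al., 2022, 2024). Applied to our problem, the boosting argument of that literature gives regret $M^{-1/2}$ from an $M$-fold budget. For a binary target, a grid of thresholds gives $1/M$ (see Gibbs and Tibshirani, 2025). Links form an infinite-dimensional class, however, and a grid of links gives only a logarithmic rate. Bateni et al. (2026) count the linear scores an omnipredictor needs, but a single score may involve every covariate.

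Our main result is that, for any design with $|x^T\beta|\le1$ and any $k$ and $M$, some set $S$ of at most $Mk$ covariates satisfies
$$
\sup_{|f'|,|f''|\le1}\Big\{\max_{|S'|\le k}v_f(S')-v_f(S)\Big\}\le \frac{C\log^8(2M)}{M}.
$$
Here $v_f(S)$ is the value of the best regime based on $S$, and $C$ is universal. The exponent of $M$ cannot be improved. We also characterize the designs for which nothing is lost at the original budget, and we find the sharp rate of loss for independent covariates.

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses what remains open. The regularity conditions and all proofs are in the supplementary material below.

## 2 Methodology

### 2.1 The Value of a Panel

Let $A\in\{0,1\}$ be a randomized treatment, $x\in\mathbb R^p$ the covariates and $T=x^T\beta$ the index, assumed integrable. The model of Wu, Wang and Fu (2021) is
$$
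Y=g(x)+(A-1/2)f(T)+\epsilon,\qquad E(\epsilon\mid x,A)=0 .
$$
A regime $d(x)\in\{0,1\}$ improves on giving everyone treatment 0 by $E\{d(x)f(T)\}$.

A *panel* is a set $S\subseteq\{1,\dots,p\}$ of covariates to be measured. The best regime based on $x_S$ treats when $E\{f(T)\mid x_S\}>0$. Its improvement is
$$
v_f(S)=E\big[E\{f(T)\mid x_S\}\big]_+ .
$$
By Jensen's inequality, $v_f(S)$ increases with $S$.

### 2.2 Link-Free Selection

Fix a nonempty family of *affordable* panels, for example those whose total cost is within a budget. Let $v_f^*$ be the largest value of an affordable panel. An affordable panel is *link-free optimal* if it attains $v_f^*$ for every Lipschitz $f$. Only the choice of panel must be free of the link; the regime applied afterwards may use it.

For an integer $r\ge1$, let $\mathcal F_r$ consist of the functions whose derivatives of orders $1,\dots,r$ are continuous and bounded by one. Wu, Wang and Fu assume three bounded derivatives. The *regret* of a panel is
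$$
R_r(S)=\sup_{f\in\mathcal F_r}\{v_f^*-v_f(S)\}.
$$
For a random panel drawn independently of $x$, we replace $v_f(S)$ by its mean.

We study two link-free choices. The *top panel* $S_k$ contains the $k$ standardized covariates with the largest $|\beta_j|$. A *pooled panel* is a union of at most $M$ affordable panels, so it costs at most $M$ times the budget.

## 3 Statistical Properties

### 3.1 Theory for Exact Optimality

A random variable $X$ is *self-decomposable* if, for each $c\in(0,1)$, it has the law of $cX+W_c$ for some $W_c$ independent of $X$.

**Theorem 1.**

*(a) Let $p\ge3$ and assume the density condition (C1) of Section S2. A link-free optimal panel exists for every $\beta$, all positive costs and every budget if and only if $x$ is Gaussian.*

*(b) Let $p\ge2$ and assume the independence condition (C2). A link-free optimal panel among those of size at most $k$ exists for every $\beta$ and $k$ if and only if the covariates share one symmetric self-decomposable law. In that case $S_k$ is such a panel.*

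*Remark 1.* The sufficiency statements rest on the classical ideas cited in Section 1, and the contribution is necessity. Part (b) admits Laplace and logistic covariates. Self-decomposable laws are infinitely divisible, so the only sub-Gaussian law it admits is the normal (Sato, 1999, Section 26). Restricting to $\beta_1=1$ changes neither part, because the set of $\beta$ admitting a link-free optimum is closed and invariant under scaling.

### 3.2 Theory for Independent Covariates

**Theorem 2.** *Let the affordable panels be those of size at most $k$, and let $r\ge1$.*

*(a) Under conditions (C2) and (C3),*
$$
R_r(S_k)\le C\,k^{-\min(r,2)/4},
$$
*where $C$ depends only on the third-moment bound $K$.*

*(b) For all large $k$, there is a design with two-valued covariates, satisfying (C2) and (C3) with $K=2$, in which every fixed or random affordable panel has $R_r\ge c\,k^{-\min(r,2)/4}$. The constant $c>0$ is universal.*

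*Remark 2.* Ranking by coefficients is therefore minimax in rate among all link-free rules, and the bound does not involve $p$ or the sparsity. The rate $k^{-1/4}$ comes from lattice effects, and the rate $k^{-1/2}$ comes from skewness.

### 3.3 Theory for Arbitrary Designs

We now allow any covariate distribution and any family of affordable panels. The key step removes a fixed fraction of the regret for all links at once.

**Lemma 1** (simultaneous improvement). *Suppose $|T|\le1$. Let $0<\varepsilon\le1/2$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. For every panel $B$, there is a union $U$ of at most $CJ^6/\varepsilon$ affordable panels such that*
$$
v_f(B\cup U)-v_f(B)\ge\frac{v_f^*-v_f(B)-C\varepsilon}{128J}\qquad\text{for all }f\in\mathcal F_2 ,
$$
*where $C$ is universal.*

**Theorem 3.**

*(a) For every design, every integer $M\ge1$ and every $L\ge1$, some union $S$ of at most $M$ affordable panels satisfies*
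$$
R_2(S)\le \frac{CL^2\log^8(2M)}{M}+2E(|T|-L)_+ ,
$$
*where $C$ is universal.*

*(b) Let the affordable panels be those of size at most $k$. For all $k,M,r\ge1$, there is a design with $|T|\le1$ and $\|\beta\|_2=1$ in which every fixed or random panel of size at most $Mk$ has*
$$
R_r\ge \frac{c_r}{M\log^r(2M)} .
$$
*Here $c_r>0$ depends only on $r$. After centering, the design is sub-Gaussian with a universal constant.*

*Remark 3.* For a sub-Gaussian index, taking $L$ of order $\sqrt{\log(2M)}$ gives regret of order $\log^9(2M)/M$. The worst-case rate is thus $M^{-1+o(1)}$ for every $r\ge2$. Part (b) with $M=1$ shows that Theorem 2 fails without independence.

*Remark 4.* The boosting argument repeatedly adds a panel that improves some link by $\varepsilon$. When $|T|\le1$, each addition raises $\int_{-1}^1E\{P(T>t\mid x_S)^2\}\,dt$ by at least $\varepsilon^2/2$. This bounds the number of panels by $4/\varepsilon^2$, whereas Theorem 3 needs about $1/\varepsilon$.

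*Remark 5.* Replacing $\beta$ by an estimate $\widehat\beta$ changes each $v_f(S)$, for $f\in\mathcal F_1$, by at most $E|x^T(\widehat\beta-\beta)|$, the mean being over a new patient. Selecting from $\widehat\beta$ therefore adds at most twice this amount to the regret. No separation between the coefficients is needed.

## 4 Discussions

Exact link-free selection requires a special design. Near-optimal selection is possible at the original budget under independence, and with a larger budget under any dependence.

We have not closed the logarithmic gap in Theorem 3. For merely Lipschitz links under arbitrary dependence, our results place the exponent of $M$ only between $1/2$ and $1$. The pooled panel uses the joint covariate distribution, and we do not claim that it can be computed in polynomial time.

# Supplementary material

## S1 Notation

Let $\pi_S$ be the conditional law of $T$ given $x_S$, so that $\pi_Sf=E\{f(T)\mid x_S\}$. We say that $S$ *dominates* $S'$ if $v_f(S)\ge v_f(S')$ for all Lipschitz $f$. Throughout, $Z$ is an independent standard normal variable, $\varphi_\tau$ is the $N(0,\tau^2)$ density, and $a\wedge b=\min(a,b)$. Constants $C$ may change from line to line. They depend on $K$ in Theorem 2 and Lemma A3, and are otherwise universal.

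## S2 Regularity Conditions

**(C1)** $x$ has a positive, continuously differentiable density $q$, and $(1+\|x\|)^{p+3}\{q(x)+\|\nabla q(x)\|\}$ is bounded.

**(C2)** The covariates are independent, with mean zero and variance one.

**(C3)** $E|x_j|^3\le K$ for all $j$, and $\|\beta\|_2\le1$.

Lemma 1 and Theorem 3 use none of these conditions.

## S3 Technical lemmas

These lemmas are proved in Section S7.

**Lemma A1.** *Suppose $x$ has finite second moments.*

*(i) If $S$ dominates $S'$, then $E\operatorname{Var}(T\mid x_S)\le E\operatorname{Var}(T\mid x_{S'})$.*

*(ii) Domination is preserved under limits and rescalings of $\beta$.*

*(iii) If $S$ and $S'$ dominate each other, then $(\pi_Sf_l)_{l\le n}$ and $(\pi_{S'}f_l)_{l\le n}$ have the same law for all Lipschitz $f_1,\dots,f_n$.*

**Lemma A2.** *Assume (C2). Split $T=T_0+T_1+T_2+T_3$ into its sums over $S_k\cap S$, $S_k\setminus S$, $S\setminus S_k$ and the remaining indices. For Lipschitz $f$, put $h(y)=Ef(y+T_3)$ and $H(y)=Eh(y+T_2)$. For any integrable $W$ independent of $x$,*
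$$
\begin{aligned}
v_f(S)-v_f(S_k)\le{}&\sup_y|Eh(y+T_1)-Eh(y+T_2+W)|\\
&+|EH(T_0+T_2+W)_+-EH(T_0+T_1)_+| .
\end{aligned}
$$

**Lemma A3.** *Let $X_j$ be independent with mean zero, variance one and $E|X_j|^3\le K$. Let $\eta>0$, $0\le b_j\le a_j\wedge\eta$, $\|a\|_2\le1$ and $\sigma=\|b\|_2$. Put*
$$
X=\sum_ja_jX_j,\qquad X^\circ=\sum_j(a_j^2-b_j^2)^{1/2}X_j+\sigma Z .
$$
*The following hold for all $H\in\mathcal F_2$.*

*(i) $|EH(X)-EH(X^\circ)|\le C\eta$.*

*(ii) If $\sum_j(a_j\wedge\eta)^2\ge k\eta^2$, then $|EH(X)_+-EH(X^\circ)_+|\le Ck^{-1/2}$.*

**Lemma A4.** *Let $Q$ be a probability measure on a finite set $F$, and $\widehat Q$ the empirical measure of $m$ independent draws. Fix $q:F\to[0,\infty)$. Let $\mathcal G$ be the convex hull of at most $e^h$ indicator functions on $F$, where $h\ge1$. Then*
$$
E\sup_{g\in\mathcal G}\{\widehat Q(q\wedge g)-8Q(q\wedge g)\}\le Ch\log(2m)/m .
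$$

## S4 Proofs of results in Section 3.1

**Proof of Theorem 1(a).** Suppose $x$ is Gaussian. Let $(B_u)$ be a Brownian motion and $s=\operatorname{Var}T$, and consider the martingale $N_u=E\{f(ET+B_s)\mid B_u\}$ for $u\le s$. Then $v_f(S)=E(N_u)_+$ at $u=\operatorname{Var}E(T\mid x_S)$. This increases with $u$, so an affordable panel maximizing $u$ is link-free optimal.

For the converse, fix $j$ and write $y=x_j$ and $z=x_{-j}$. Put
$$
m(z)=E(y\mid z),\quad e_j=y-m(z),\quad \zeta=z-E(z\mid y),\quad \tau^2=Ee_j^2,\quad \Gamma=E\zeta\zeta^T .
$$
By (C1), $\tau>0$ and $\Gamma$ is positive definite. The conditional means and characteristic functions used below are continuously differentiable in the conditioning variables.

*Step 1: a tie.* Give $y$ cost $p-1$ and every other covariate cost one, with budget $p-1$. The maximal affordable panels are $\{j\}$ and its complement, so for each $\beta$ one of them dominates the other.

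Fix $\gamma$ on the ellipsoid $\gamma^T\Gamma\gamma=\tau^2$. For the index $y+\lambda\gamma^Tz$, the two residual variances are $\lambda^2\tau^2$ and $\tau^2$. By Lemma A1(i), $\{j\}$ dominates when $0<\lambda<1$, and its complement dominates when $\lambda>1$. By Lemma A1(ii), they dominate each other for $T=y+\gamma^Tz$.

*Step 2: independent residuals.* Let $\kappa_\omega(z)=E(e^{i\omega e_j}\mid z)$. Apply Lemma A1(iii) to $t$, $\cos\omega t$ and $\sin\omega t$. It gives
$$
\big(m(z)+\gamma^Tz,\ \kappa_\omega(z)\big)\overset d=\big(E(T\mid y),\ E(e^{i\omega\gamma^T\zeta}\mid y)\big).\tag{S1}
$$
The right side is a $C^1$ function of the scalar $y$. Hence the map $z\mapsto(m(z)+\gamma^Tz,\operatorname{Re}\kappa_\omega(z))$ sends almost every $z$ into a null subset of the plane. Its Jacobian must have rank at most one everywhere, because near a point of rank two the preimage of a null set is null.

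If $\nabla\operatorname{Re}\kappa_\omega(z)\ne0$ at some $z$, then $\gamma+\nabla m(z)$ lies on one line for all $\gamma$ on the ellipsoid. This is impossible since $p-1\ge2$. The same argument applies to the imaginary part, so $\kappa_\omega$ is constant in $z$.

Thus $e_j$ is independent of $x_{-j}$, for every $j$. Moreover, (S1) shows that $E(e^{i\theta^T\zeta}\mid y)$ depends only on $\theta^T\Gamma\theta$. So $u=\Gamma^{-1/2}\zeta$ is spherically symmetric and independent of $y$.

*Step 3: normality.* Take $l\ne j$. After rotating $u$, we may assume that $\zeta_{-l}$ is an invertible linear function of $(u_2,\dots,u_{p-1})$. Symmetry gives $E(u_1\mid y,\zeta_{-l})=0$, so $e_l$ is a nonzero multiple of $u_1$. Since $u_2$ is a function of $x_{-l}$, Step 2 shows that $u_1$ and $u_2$ are independent.

Write $Ee^{i\theta^Tu}=\psi(\|\theta\|^2)$. Independence gives $\psi(s+t)=\psi(s)\psi(t)$, so $u$ is Gaussian. Consequently, for each $j$, $\log q$ is quadratic in $x_{-j}$ with a Hessian that does not depend on $x_j$. Any two indices avoid some $j$, because $p\ge3$. All second partial derivatives of $\log q$ are therefore constant, and $x$ is Gaussian. ∎

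**Proof of Theorem 1(b).** For sufficiency, take $|S|=k$ and pair the elements of $S_k\setminus S$ with those of $S\setminus S_k$. Symmetry and self-decomposability, applied to each pair, give $T_1\overset d=T_2+W$ for an independent $W$. Both terms in Lemma A2 then vanish.

For necessity, take $k=1$ and $T=x_i+cx_j$ with $0<|c|<1$. By Lemma A1(i), the link-free optimum is $\{i\}$, so $\{i\}$ dominates $\{j\}$. Let $c\to\pm1$ and exchange $i$ and $j$. The two panels then dominate each other for $T=x_i\pm x_j$, and Lemma A1(iii) gives $x_i\overset d=\pm x_j$. So the covariates share a real characteristic function $\phi$.

Let $\ell\in(0,\infty]$ be its first positive zero. Fix $c\in(0,1)$, and put $\psi_c(u)=\phi(u)/\phi(cu)$ for $|u|<\ell/c$. Choose $t_0$ in the support of $cx_j$, finitely many complex numbers $z_a$, and real numbers $u_a$ with $|u_a-u_b|<\ell/c$. Define the real link
$$
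f(t)=\sum_{a,b}z_a\bar z_b\,\frac{e^{\mathrm i(u_a-u_b)(t-t_0)}}{\phi(c(u_a-u_b))}.
$$
Then $\pi_{\{i\}}f=|\sum_az_ae^{\mathrm iu_a(x_i-t_0)}|^2\ge0$, so $v_{-f}(\{i\})=0$. Domination forces $\pi_{\{j\}}f\ge0$ almost surely. By continuity at $cx_j=t_0$,
$$
\sum_{a,b}z_a\bar z_b\,\psi_c(u_a-u_b)\ge0 .
$$
If $\ell<\infty$, take $u=(0,\ell/2,\ell)$ and $z=(1,-2,1)$. This gives $\psi_c(\ell/2)\le3/4$, which fails as $c\to1$. Thus $\ell=\infty$, and Bochner's theorem shows that each $\psi_c$ is a characteristic function. This is self-decomposability. ∎

## S5 Proofs of results in Section 3.2

**Proof of Theorem 2(a).** We may assume that $k<p$, that the competing panel $S$ has size $k$, and that the $k$th largest absolute coefficient $\eta$ is positive. Note that $\eta\le k^{-1/2}$.

Absorbing signs into the covariates, write $T_1=\sum_ia_iX_i$ and $T_2=\sum_ib_iY_i$. The sums have equally many terms, and $a_i\ge\eta\ge b_i\ge0$. With independent copies $X_i'$ of $X_i$, set
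$$
W=\sum_i(a_i^2-b_i^2)^{1/2}X_i' .
$$
In Lemma A3, extract the variances $b_i^2$ from the terms of $T_1$, or from the terms of $T_2$. For both $X=T_1$ and $X=T_2+W$, the resulting $X^\circ$ has the law of $W+\|b\|_2Z$. For $f\in\mathcal F_2$, the first term in Lemma A2 is therefore at most $C\eta$.

Likewise, $T_0+T_1$ and $T_0+T_2+W$ lead to the same law of $X^\circ$. Both satisfy the hypothesis of Lemma A3(ii), since $b_i^2+\{(a_i^2-b_i^2)\wedge\eta^2\}\ge\eta^2$. The second term in Lemma A2 is thus at most $Ck^{-1/2}$, which settles $r\ge2$.

For $f\in\mathcal F_1$ and $\tau\le1$, we have $|f-f*\varphi_\tau|\le\tau$ and $\tau\,(f*\varphi_\tau)\in\mathcal F_2$. Hence $R_1(S_k)\le2\tau+Ck^{-1/2}/\tau$. Take $\tau=k^{-1/4}$. ∎

**Proof of Theorem 2(b).** It suffices to find a random link against which every fixed affordable panel has the stated mean regret.

*The case $r=1$.* Let $m=\lceil\sqrt k\rceil$. Take $m$ random signs with coefficient $a=(2m)^{-1/2}$ and $k$ further signs with coefficient $a/(\pi\sqrt m)$. Then $\|\beta\|_2\le1$. For $f(t)=\omega^{-1}\cos(\omega t+\theta)$ with $\theta$ uniform on $[0,2\pi]$,
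$$
E_\theta v_f(S)=\frac1{\pi\omega}\prod_{j\notin S}|\cos\omega\beta_j| .
$$
Let $\omega$ equal $\pi/a$ or $\pi/(2a)$ with equal probabilities.

- If $S$ contains the first block, it omits at least $m$ signs of the second. At $\omega=\pi/a$, its product is at most $\cos^m(m^{-1/2})\le e^{-1/2}$. The panel consisting of the second block has product one.
- Otherwise, its product at $\omega=\pi/(2a)$ is zero. A panel of size $k$ containing the first block has product $\cos^m(m^{-1/2}/2)\ge7/8$.

In either case the mean regret is at least a constant times $a$, and $a\ge k^{-1/4}/2$.

*The case $r\ge2$.* Let $\xi$ equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise. Near zero, its characteristic function is $\phi=|\phi|e^{i\alpha}$ with $\alpha(u)=-u^3/(6\sqrt2)+O(u^4)$. Take $k$ independent copies of $\xi$ and $k$ of $-\xi$, all with coefficient $b=(2k)^{-1/2}$.

We may assume $|S|=k$. Let $d$ be the number of its elements in the first block minus the number in the second. For $f(t)=\cos(t+\theta)$,
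$$
\pi_Sf=|\phi(b)|^k\cos\Big(b\sum_{j\in S}x_j+\theta-d\alpha(b)\Big).
$$
Draw a fair sign $\pm$, and then draw $\theta$ from the density $(1\pm\sin2\theta)/(2\pi)$. Under this density, $\{\cos(u+\theta)\}_+$ has mean $1/\pi\mp\sin(2u)/(3\pi)$. Given the sign, the mean value of $S$ is therefore
$$
|\phi(b)|^k\Big\{\frac1\pi\mp\frac{|\phi(2b)|^k}{3\pi}\sin(d\gamma)\Big\},\qquad \gamma=\alpha(2b)-2\alpha(b)\sim-b^3/\sqrt2 .
$$
For fixed $S$, the second term averages to zero over the sign. Choosing $d\in\{k,-k\}$ according to the sign gains $|\phi(b)\phi(2b)|^k|\sin k\gamma|/(3\pi)$. This has order $k^{-1/2}$, since $|\phi(b)\phi(2b)|^k\to e^{-5/4}$. ∎

## S6 Proofs of results in Section 3.3

The proof of Lemma 1 treats links as data. Panels chosen for a random sample of links help those links, and we show that they also help a fresh link. The sequence of generalization, minimax and sampling follows the pattern of Moran and Yehudayoff (2016). Here it is carried out separately for each size $t$ of the conditional treatment effect, and the powers of $t$ in the cost cancel.

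**Proof of Lemma 1.**

*Step 0: reductions.* A link of constant sign on $[-1,1]$ gives all panels the same value. It is therefore enough to treat $\mathcal F^0=\{f\in\mathcal F_2:|f|\le2\text{ on }[-1,1]\}$. After enlarging $C$, we may replace $\mathcal F^0$ by a finite $(\varepsilon/J)$-net $F\subset\mathcal F^0$ in the supremum norm on $[-1,1]$, with $F=-F$.

Let $S_f$ be an affordable panel attaining $v_f^*$. Since $v_f(S)-v_{-f}(S)=Ef(T)$, we can take $S_{-f}=S_f$. Define the following functions of $x_B$:
$$
G_S(f)=E\{(\pi_{B\cup S}f)_+\mid x_B\},\qquad P_S(f,t)=P(\pi_{B\cup S}f>t\mid x_B),
$$
$$
w_f=1\{\pi_Bf\le0\}\,G_{S_f}(f).
$$
By Jensen's inequality, $G_S(f)$ increases with $S$.

Put $\Delta_f(S)=E[1\{\pi_Bf\le0\}G_S(f)]$. We have $G_S(f)-G_S(-f)=\pi_Bf$, and splitting on the sign of $\pi_Bf$ gives
$$
\tfrac12\{\Delta_f(S)+\Delta_{-f}(S)\}\le v_f(B\cup S)-v_f(B)\le\Delta_f(S)+\Delta_{-f}(S).
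$$
Taking $S=S_f$ shows that $Ew_f+Ew_{-f}\ge v_f^*-v_f(B)$. Also $\Delta_f(U)\ge E\{w_f\wedge G_U(f)\}$. It therefore suffices to find $U$ such that
$$
E\{w_f\wedge G_U(f)\}\ge\frac{Ew_f-C\varepsilon}{64J}\qquad\text{for all }f\in F.\tag{S2}
$$

Set $t_j=2^j\varepsilon$, so that $t_{J-1}<2\le t_J$. For $0\le j<J$, let
$$
m_j=\lceil J^3t_j^{1/2}/\varepsilon\rceil,\qquad h_j=CJt_j^{-1/2}.
$$
We use two nets of radius $t_j/8$, each of size at most $e^{h_j}$. The first covers $\mathcal F^0$ in the supremum norm. The second covers the probability measures on $[-1,1]$ in the distance $\sup_{f\in\mathcal F^0}|\pi f-\pi'f|$.

To obtain them, note that linear interpolation on $O(t_j^{-1/2})$ equally spaced nodes approximates each $f\in\mathcal F^0$ within $t_j/32$. Record the nodal values of $f$, or the integrals under $\pi$ of the interpolation basis functions, to precision $ct_j^2$ for a small constant $c$. One representative for each possible record gives the required net.

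*Step 1: sampled links are helped.* Fix a probability measure $Q$ on $F$. Draw $f_1,f_2,\dots$ independently from $Q$, independently of $x$, and put $U_j=\bigcup_{i\le m_j}S_{f_i}$. With these draws held fixed, define
$$
\Lambda_j=E\{(\pi_{B\cup U_j}f_1-t_j)_+\mid x_B\}\quad(j<J),\qquad\Lambda_J=0 .
$$
Since $U_0\supseteq S_{f_1}$, we have $\Lambda_0\ge w_{f_1}-\varepsilon$. The panels $U_j$ increase with $j$, and $(y-t)_+-(y-2t)_+\le t\,1\{y>t\}$. Hence
$$
\Lambda_{j+1}\ge E\{(\pi_{B\cup U_j}f_1-2t_j)_+\mid x_B\}\ge\Lambda_j-t_jP_{U_j}(f_1,t_j).
$$
For $j=J-1$, the middle term is zero because $|f_1|\le2$. Summing over $j$ and truncating each summand at $w_{f_1}$ gives
$$
\sum_{j<J}w_{f_1}\wedge t_jP_{U_j}(f_1,t_j)\ge w_{f_1}-\varepsilon .\tag{S3}
$$

*Step 2: fresh links are helped.* Fix $x_B$ and $j$. Let $\nu$ be the point of the $j$th net of measures nearest to $\pi_{B\cup U_j}$, and put $g(f)=P(\nu f>3t_j/4\mid x_B)$. Then
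$$
P_{U_j}(f,t_j)\le g(f)\le P_{U_j}(f,t_j/2).
$$
Whatever links were drawn, $g$ lies in the convex hull of a fixed family of at most $e^{h_j}$ indicators on $F$.

By exchangeability, the $j$th term of (S3) has the same mean as its empirical average over $f_1,\dots,f_{m_j}$. Apply Lemma A4 with $q(f)=w_f/t_j$. That mean is at most
$$
8E_{U_j}\int w_f\wedge t_jP_{U_j}(f,t_j/2)\,Q(df)+Ct_jh_j\log(2m_j)/m_j ,
$$
and the last term is at most $C\varepsilon/J$.

Now sum over $j$ and average over $x_B$. The resulting inequality holds for every $Q$, so the minimax theorem for finite games applies. It provides a distribution $\rho$ on tuples $(U_j)_{j<J}$, with each $U_j$ a union of at most $m_j$ affordable panels, such that
$$
\sum_{j<J}E_\rho E\{w_f\wedge t_jP_{U_j}(f,t_j/2)\}\ge\tfrac18Ew_f-C\varepsilon\qquad\text{for all }f\in F.\tag{S4}
$$

*Step 3: a single panel.* For $\bar f$ in the $j$th net of links, put $X_j(\bar f)=t_jP_{U_j}(\bar f,3t_j/8)$. If $f^j$ is the net point nearest to $f$, Markov's inequality gives
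$$
t_jP_{U_j}(f,t_j/2)\le X_j(f^j)\le t_jP_{U_j}(f,t_j/4)\le4G_{U_j}(f).\tag{S5}
$$
Let $\theta=1/(16J)$. For fixed $x_B$, let $\xi_j(\bar f)$ be the largest $\xi$ with $\rho\{X_j(\bar f)\ge\xi\}\ge\theta$. Then $E_\rho(w\wedge X_j)\le w\wedge\xi_j+\theta w$ for every $w\ge0$. By (S4) and (S5),
$$
\sum_{j<J}E\{w_f\wedge\xi_j(f^j)\}\ge\tfrac1{16}Ew_f-C\varepsilon .\tag{S6}
$$

For each $j$, draw $N_j=\lceil\theta^{-1}\{h_j+\log(J^2/\varepsilon)\}\rceil$ independent copies of $U_j$. Let $U$ be the union of all these copies. Call $x_B$ *bad* if, for some $j$ and some net point $\bar f$, every copy has $X_j(\bar f)<\xi_j(\bar f)$.

A fixed $x_B$ is bad with probability at most $\sum_je^{h_j-\theta N_j}\le\varepsilon/J$. By Fubini's theorem, we can fix the draws so that the bad set has probability at most $\varepsilon/J$. Outside that set, (S5) gives, for all $f\in F$,
$$
w_f\wedge G_U(f)\ge\frac1{4J}\sum_{j<J}w_f\wedge\xi_j(f^j).
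$$
Since $w_f\le2$, this and (S6) imply (S2).

Finally, the number of affordable panels used is at most
$$
\sum_{j<J}N_jm_j\le C\sum_{j<J}\big(J^2t_j^{-1/2}\big)\big(J^3t_j^{1/2}/\varepsilon\big)=CJ^6/\varepsilon .\qquad∎
$$

**Proof of Theorem 3(a).** First suppose $|T|\le1$. Each application of Lemma 1 replaces $v_f^*-v_f(B)-C\varepsilon$ by at most $1-1/(128J)$ times itself. The empty panel has regret at most 2. After $128J^2$ rounds, the regret is at most $C\varepsilon$, and at most $CJ^8/\varepsilon$ panels have been used.

Take $\varepsilon=C'\log^8(2M)/M$ with $C'$ large enough that this count is at most $M$. If $\varepsilon>1/2$, the bound is trivial.

The argument never used linearity of $T$. In general, clip $T$ to $[-L,L]$, which changes each value by at most $E(|T|-L)_+$. Then rescale, noting that $t\mapsto f(Lt)/L^2$ belongs to $\mathcal F_2$. ∎

**Proof of Theorem 3(b).** Let $N=3M$ and $m=\lceil16\log N\rceil$. By Hoeffding's inequality and a union bound, there are $\sigma_1,\dots,\sigma_N\in\{-1,1\}^m$ with $\sigma_i^T\sigma_j\le m/2$ for $i\ne j$.

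Let the patient's subtype $I$ be uniform on $\{1,\dots,N\}$, and let $D$ be independent and uniform on $\{1,\dots,m\}$. Set $T=\sigma_{ID}D/m$. Fix a smooth $\chi$ supported in $(-1/2,1/2)$ with $\chi(0)=1$, and define
$$
f_i(t)=\delta\Big[\sum_{l=1}^m\sigma_{il}\{\chi(mt-l)-\chi(mt+l)\}-\tfrac34\Big].
$$
With $\delta=c_rm^{-r}$ and $c_r$ small, $f_i\in\mathcal F_r$. The mean of $f_i(T)$ is $\delta/4$ given $I=i$, and at most $-\delta/4$ given any other subtype.

Take $N$ blocks of $k$ sign-valued covariates. Given $(I,D)$, they are uniform subject to the product in block $i$ being $-1$ exactly when $I=i$. Block $i$ is affordable, so $v_{f_i}^*\ge\delta/(4N)$.

A panel of at most $Mk$ signs completes at most $M$ blocks, and incomplete blocks add no information. If block $i$ is complete, the panel's value for $f_i$ is $\delta/(4N)$. Otherwise, subtype $i$ cannot be distinguished from at least one other subtype, and the value is zero. The regret averaged over $i$ is thus at least $\delta/(6N)$.

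It remains to make $T$ a linear index. Append $n$ covariates
$$
z_l=n^{-1/2}T+Z_l-\bar Z,\qquad l=1,\dots,n,
$$
where the $Z_l$ are independent standard normal variables with average $\bar Z$. Give these covariates coefficient $n^{-1/2}$ and the signs coefficient zero. Then $x^T\beta=T$ and $\|\beta\|_2=1$.

Given $(I,D)$ and the signs, any $Mk$ of the $z_l$ converge in total variation to independent standard normals as $n\to\infty$, uniformly in the conditioning values. For large $n$, they therefore add at most $\delta/(12N)$ to any of the values above. This proves the bound.

The vector $z$ is sub-Gaussian with a universal constant. For $k\ge2$, the first signs of the blocks are independent and uniform, and so are the remaining signs. For $k=1$, the sign vector is at distance 2 from the all-ones vector. The sub-Gaussian claim follows. ∎

## S7 Proofs of the lemmas in Section S3

**Proof of Lemma A1.** The links $t-c$ compare the functions $c\mapsto E(V-c)_+$ for $V=E(T\mid x_S)$ and $V=E(T\mid x_{S'})$. Part (i) follows from
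$$
\operatorname{Var}V=2\int\{E(V-c)_+-(EV-c)_+\}\,dc .
$$
Part (ii) holds because $v_f(S)$ is continuous in $\beta$, and rescaling preserves the class of Lipschitz functions.

For (iii), use the links $\sum_l\lambda_lf_l-c$. The function $c\mapsto E(V-c)_+$ determines the law of $V$, so all linear combinations agree in law. The Cramér–Wold theorem completes the proof. ∎

**Proof of Lemma A2.** We have $v_f(S_k)=EH(T_0+T_1)_+$. Also, $\pi_Sf$ is the function $y\mapsto Eh(y+T_1)$ evaluated at $T_0+T_2$. Replacing this function by $Eh(y+T_2+W)=EH(y+W)$ costs at most the first term of the bound. Jensen's inequality gives $\{EH(y+W)\}_+\le EH(y+W)_+$. Integrating over the law of $T_0+T_2$ proves the claim. ∎

**Proof of Lemma A3.** Assume $\sigma>0$, and let $\psi$ be $H$ or $H_+$. For $t\in[0,1]$, set
$$
c_j=(a_j^2-tb_j^2)^{1/2},\quad\tau^2=\eta^2+t\sigma^2,\quad V=\sum_jc_jX_j,\quad \Phi(t)=E\psi(V+\tau Z).
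$$
Then $\Phi(0)$ and $\Phi(1)$ are within $\eta$ of $E\psi(X)$ and $E\psi(X^\circ)$, respectively.

Let $g_j(y)=E\psi(V-c_jX_j+\tau Z+y)$. For $t<1$,
$$
\Phi'(t)=\tfrac12\sum_{j:\,b_j>0}b_j^2\,E\{g_j''(c_jX_j)-c_j^{-1}X_jg_j'(c_jX_j)\}.
$$
Taylor expansion at zero bounds the absolute value of each expectation by $\frac32Kc_j\|g_j'''\|_\infty$. Since $\sum_ja_jb_j^2\le\eta\sigma$,
$$
|\Phi'(t)|\le K\eta\sigma\max_j\|g_j'''\|_\infty .\tag{S7}
$$
For $\psi=H$, we have $\|g_j'''\|_\infty\le1/\tau\le1/(\sigma\sqrt t)$. Integrating (S7) proves (i).

Now let $\psi=H_+$. This function is 1-Lipschitz, and $\psi(y)+y^2/2$ is convex. Hence the measure $|\psi''|$ gives mass at most 4 to each unit interval. Since $|\varphi_\tau'|\le C\varphi_{2\tau}/\tau$,
$$
|g_j'''(y)|\le\frac C\tau\int\varrho(z-y)\,|\psi''|(dz),
$$
where $\varrho$ is the density of $Y=V-c_jX_j+2\tau Z$. We claim that
$$
\varrho(z)\le\frac{C}{\eta\sqrt k\,(1+z^2)} .\tag{S8}
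$$
Given the claim, (S7) yields $|\Phi'(t)|\le C(kt)^{-1/2}$. The hypothesis of (ii) implies $\eta\le k^{-1/2}$, so (ii) follows.

To prove (S8), we use the inequality of Esseen (1968). For independent $\xi_i$ with independent copies $\xi_i'$,
$$
\sup_yP\Big(y\le\sum_i\xi_i\le y+\eta\Big)\le C\eta\Big[\sum_iE\{(\xi_i-\xi_i')^2\wedge\eta^2\}\Big]^{-1/2}.
$$
Since $E(X_i-X_i')^2=2$ and $E|X_i-X_i'|^3\le8K$, truncation at $8K$ gives $E\{(X_i-X_i')^2\wedge1\}\ge(8K)^{-2}$. So $\xi_i=c_iX_i$ contributes at least $(8K)^{-2}(c_i\wedge\eta)^2$ to the sum.

By hypothesis, $\sum_{i\ne j}(c_i\wedge\eta)^2\ge k\eta^2-\tau^2$. Divide these indices into two groups whose sums $D_1,D_2$ differ by at most $\eta^2$. Then $\max(D_l,\tau^2)\ge k\eta^2/4$ for $l=1,2$.

Write $Y=Y_1+Y_2$ accordingly, giving each part an independent $N(0,2\tau^2)$ term. The density $\varrho_l$ of $Y_l$ is at most $C/\tau$. By Esseen's inequality and $\tau\ge\eta$, it is also at most $CD_l^{-1/2}$. Thus $\|\varrho_l\|_\infty\le C/(\eta\sqrt k)$. Finally,
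$$
(1+z^2)\varrho(z)\le\int\{1+2y^2+2(z-y)^2\}\varrho_1(y)\varrho_2(z-y)\,dy\le(1+2EY^2)\max_l\|\varrho_l\|_\infty ,
$$
and $EY^2\le9$. This proves (S8). ∎

**Proof of Lemma A4.** We sample from the convex combination, as in the margin bounds of Schapire et al. (1998). We may assume $q\le1$. Points with $q<1/m$ contribute at most $1/m$. Partition the others into $F_n=\{1/n\le q<2/n\}$, where $n<2m$ runs over the powers of two.

Write $g(f)=P(f\in D)$, with $D$ a random member of the generating family of sets. Then $g_n=1-(1-g)^n$ is the probability of belonging to the union of $n$ independent copies of $D$. It satisfies
$$
(1-e^{-1})(1\wedge ng)\le g_n\le1\wedge ng .
$$
Hence $g_n/n\le q\wedge g\le4g_n/n$ on $F_n$. The contribution of $F_n$ to the supremum is therefore at most
$$
\frac4n\max_A\{\widehat Q(A)-2Q(A)\},
$$
where $A$ ranges over at most $e^{nh}$ sets of the form $F_n\cap(D_1\cup\dots\cup D_n)$.

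For each $A$,
$$
Ee^{m\{\widehat Q(A)-2Q(A)\}}=\big[\{1+(e-1)Q(A)\}e^{-2Q(A)}\big]^m\le1 .
$$
By Jensen's inequality, the maximum has mean at most $nh/m$. Each $F_n$ thus contributes at most $4h/m$ in expectation, and there are at most $\log_2m+2$ values of $n$. ∎
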